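# A Sharp Criterion for Closedness of the Risk Limit Span under Spectral and MAD-Type Risk Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the risk vectors attained by deterministic policies in nonconvex resource allocation form a closed set. The state is nonatomic, the action sets are compact, and the services are continuous in the action and integrably bounded. Each of two or more users has either a spectral risk measure with bounded spectrum, or a risk measure from a family extending the mean-absolute deviation (MAD) and the expectiles. Either kind has a monotone profile on $(0,1)$. We prove that the attained set is closed in every instance if and only if every profile is *discrete*, that is, takes only countably many values outside a Lebesgue-null set. The Cantor staircase passes this test, whereas a mixture of conditional values-at-risk (CVaRs) at all rational levels fails it. Optimal deterministic policies exist in all feasible problems with a compact performance set if and only if the MAD-type profiles are discrete. Lastly, if all users are spectral and no spectrum is strictly positive, as for CVaR at levels below one, the achievable regions are exactly the downward closures of nonempty compact sets.

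**Notation:** Bold letters denote vectors, and vector inequalities hold entrywise. Lebesgue measure is written $|E|$. A law $\mu$ on $\mathbb R$ has mean $m_\mu$, distribution function $F_\mu$ and quantile function $Q_\mu(u)=\inf\{y:F_\mu(y)\ge u\}$. We put
$$L_\mu(u)\triangleq\int_u^1\big(Q_\mu(v)-m_\mu\big)\,dv,\qquad u\in[0,1].$$
A random variable in a subscript stands for its law.

## 1 Introduction and Problem Setting

Let $\mathbf H$ be a random state with values in $\mathcal H=\mathbb R^{N_H}$ and law $\mathrm P$. Suppose that $N$ users are served by a policy $\mathbf p$, which observes the state and selects an action. Kalogerias [2022] studies the program
$$
\begin{array}{ll}
\underset{\mathbf x,\,\mathbf p(\cdot)}{\text{maximize}} & g^o(\mathbf x)\\
\text{subject to} & \mathbf x\le-\boldsymbol\rho(-\mathbf f(\mathbf p(\mathbf H),\mathbf H)),\quad \mathbf g(\mathbf x)\ge\mathbf 0,\quad(\mathbf x,\mathbf p)\in\mathcal X\times\Pi .
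\end{array}\tag{RCP}
$$
Here $g^o$ and $\mathbf g$ are finite and concave on $\mathbb R^N$, the performance set $\mathcal X$ is convex, and the service function $\mathbf f$ need not be concave. The entry $\rho_i$ of $\boldsymbol\rho$ is a risk measure applied to the loss $-f_i$ of user $i$. Policies affect (RCP) only through the *risk limit span* and its downward closure, the *achievable region*:
$$
\mathcal S\triangleq\{-\boldsymbol\rho(-\mathbf f(\mathbf p(\mathbf H),\mathbf H)):\mathbf p\in\Pi\},\qquad \mathcal A\triangleq\mathcal S-\mathbb R^N_+ .
$$

Kalogerias [2022] assumes that $\mathcal S$ is closed. When every $\rho_i$ is an expectation, this follows from the compactness half of Lyapunov's theorem. We ask: *for which risk measures is the span automatically closed?* The answer cannot be "all of them".

**Example 1.** Let $H$ be uniform on $(0,1)$, and let the action $a$ be $0$ or $1$. User 1 has loss $Z_1=(H+a)/2$ and the coherent risk measure $\rho_1(Z)=\int_0^12uQ_Z(u)\,du$. User 2 has loss $Z_1^2$ and is risk-neutral. If the two actions alternate faster and faster, the law of $Z_1$ tends to the uniform law and the risks tend to $(2/3,1/3)$. Since
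$$\int_0^1(Q_{Z_1}(u)-u)^2du=\mathbb E\{Z_1^2\}-\rho_1(Z_1)+\tfrac13,$$
these values are attained only if $Z_1$ is uniform. But under any deterministic policy the density of $Z_1$ takes only the values $0$ and $2$. Hence $\mathcal S$ is not closed.

In this example $\Pi$ is connected in $\mathcal L_1$, the risks are continuous, and each attains its extrema at a constant policy. So the sufficient condition of [Kalogerias, 2022, Lemma 1] does not hold as stated; its proof identifies $\mathcal S$ with the product of its projections.

The two leading examples in that paper are CVaR and MAD. We answer the question for a family of risk measures containing each.

*Spectral risk measures* [Acerbi, 2002]. For a bounded nondecreasing spectrum $\sigma:(0,1)\to\mathbb R$ with $\int_0^1\sigma=1$, let
$$\rho_\sigma(Z)\triangleq\int_0^1\sigma(u)Q_Z(u)\,du .$$
The *profile* of $\rho_\sigma$ is $\sigma$. Negative values are allowed. The choice $\sigma=\beta^{-1}\mathbb 1_{(1-\beta,1)}$ gives $\mathrm{CVaR}^\beta$, and $\sigma=1$ gives the expectation.

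*MAD-type risk measures.* For a concave Lipschitz function $\psi:[0,1]\to(0,\infty)$, let
$$\rho^\psi(Z)\triangleq\mathbb E\{Z\}+\max_{u\in[0,1]}\frac{L_Z(u)}{\psi(u)} .$$
The *profile* of $\rho^\psi$ is the bounded nondecreasing function $-\psi'$, where $\psi'$ is the right derivative. The constant $\psi=1/(2\lambda)$ gives $\mathrm{MAD}^\lambda(Z)=\mathbb E\{Z\}+\lambda\mathbb E\{|Z-\mathbb E\{Z\}|\}$. The affine function $\psi(u)=1-u+(1-\tau)/(2\tau-1)$ gives the expectile at level $\tau\in(1/2,1)$; see [Bellini et al., 2014]. The second term of $\rho^\psi$ is a Marcinkiewicz-type seminorm, and the construction resembles the adjusted expected shortfall of Burzoni et al. [2022]. For nonatomic $\mathrm P$ we have
$$\rho^\psi(Z)=\sup_{E}\ \mathbb E\Big\{Z\Big(1+\frac{\mathbb 1_E-\mathrm P(E)}{\psi(1-\mathrm P(E))}\Big)\Big\},$$
the supremum being over events. So $\rho^\psi$ has a bounded risk envelope, and it is coherent whenever $\psi(u)\ge1-u$.

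## 2 Randomization and Limiting Risks

A *randomized policy* draws its action from a distribution depending on the state, and the risk measures are applied to the resulting laws of the losses. In our setting the closure of $\mathcal S$ is the set of risk vectors of randomized policies (Lemma 2). Closedness of $\mathcal S$ is therefore a purification property: whatever randomization achieves must be achievable exactly without it.

For finitely many expectations, purification goes back to Lyapunov [1940], Dvoretzky et al. [1951] and Aumann [1965]. For its current form in Markov decision processes, see [Feinberg and Piunovskiy, 2019] and [Dufour and Prieto-Rumeau, 2025]. Entire laws can be preserved for countable action sets [Edwards, 1987; Feinberg and Piunovskiy, 2006], but not in general for real-valued outcomes on a standard probability space [Keisler and Sun, 2009]. Example 1 uses the familiar two-branch device behind that failure.

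Risk measures lie between these two situations. A single CVaR or MAD is fixed by finitely many moment conditions, so that case is within reach of the classical theorems. A general spectrum depends on infinitely many features of the law, and we locate the exact point at which this prevents purification.

It is also known that spectral risk is concave in the law, and that such concavity makes randomization useless for a single risk objective [Delage et al., 2019; Cheng and Jaimungal, 2022; Shapiro and Li, 2026]. The spectral part of Theorem 2 below combines this idea with Lyapunov's theorem.

The work closest to (RCP) concerns the convexity half of Lyapunov's theorem. Revising [Kalogerias, 2022], Kalogerias and Pougkakiotis [2026] prove strong duality when a conditionally nonatomic part of the state is averaged out before the risk is evaluated. They also give a mean-CVaR example in which (RCP) itself has a positive duality gap. We keep the original model, and we do not use any duality result. To our knowledge, the criteria below are new.

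## 3 Main Results

**Assumption 1 (Setting).** *We suppose the following.*

1) *$\mathrm P$ is nonatomic.*
2) *$\Pi$ consists of all Borel maps with $\mathbf p(h)\in\mathcal U(h)$, $\mathrm P$-a.e., where $\mathcal U$ is a measurable multifunction with nonempty compact values in a Euclidean space.*
3) *$\mathbf f$ is continuous in the action and Borel in the state, and $\|\mathbf f(\mathbf a,h)\|\le M(h)$ for all $\mathbf a\in\mathcal U(h)$, with $M$ integrable.*
4) *Each $\rho_i$ is law-invariant, satisfies $\rho_i(Z+c)=\rho_i(Z)+c$ for constants $c$, and is the supremum of $\mathbb E\{\zeta Z\}$ over a set of functions with $|\zeta|\le\gamma$.*

Both families of Section 1 satisfy condition (4). We regard $\mathrm P$ and $\boldsymbol\rho$ as fixed, and call a pair $(\mathcal U,\mathbf f)$ satisfying conditions (2) and (3) an *instance*.

**Definition 1.** *A nondecreasing function $\theta:(0,1)\to\mathbb R$ is* discrete *if it takes only countably many values outside some Lebesgue-null set.*

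Equivalently, the intervals on which $\theta$ is constant have total length one. Equivalently again, the set
$$B_\theta\triangleq\{u:\theta(v)\ne\theta(u)\text{ for all }v\neq u\}$$
is null.

**Theorem 1 (Closedness of the Span).** *Under Assumption 1, let $N\ge2$ and let each $\rho_i$ be spectral or of MAD type. Then $\mathcal S$ is closed in every instance if and only if all $N$ profiles are discrete.*

In particular, closedness is automatic for any mix of expectations, CVaRs, mean-CVaR trade-offs, MADs and expectiles. The criterion does not count the CVaRs in a mixture. Twice the Cantor function is a discrete spectrum, although it is continuous and mixes uncountably many levels. A countable mixture charging every rational level has a strictly increasing spectrum, so it is not discrete. Neither are the exponential or dual-power spectra.

The same proof gives a statement about general law-invariant risk measures.

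**Corollary 1 (CVaR Levels).** *Under Assumption 1, let $N\ge2$ and let $\Lambda\subseteq[0,1]$ be closed. Consider the risk measures that are determined by the mean and by $\mathrm{CVaR}^\beta$, $\beta\in\Lambda\cap(0,1)$. The span is closed for all choices of such risk measures and all instances if and only if $|\Lambda|=0$.*

For optimization only the efficient part of the span matters, and here the two families behave differently.

**Theorem 2 (Existence of Optimal Policies).** *Under the hypotheses of Theorem 1, the following are equivalent.*

(a) *$\mathcal A$ is closed in every instance.*

(b) *For every instance, and all $g^o$, $\mathbf g$ and compact convex $\mathcal X$ for which (RCP) is feasible, (RCP) has an optimal solution.*

(c) *Every MAD-type user has a discrete profile.*

Thus spectral users never prevent existence. On the other hand, a single user with the coherent risk measure given by $\psi(u)=2-u^2$ can prevent it, even in a strictly feasible problem.

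The counterexamples for Theorems 1 and 2 have two actions and bounded services. They require one offending user, and they work whatever risk measures satisfying condition (4) the other users have.

**Remark 1.** The positive statements of Theorems 1 and 2 extend to finite convex combinations and finite maxima of the risk measures they cover. It suffices to list a user's service several times and then apply a continuous nondecreasing map to the risks. We do not claim a characterization among all law-invariant risk measures.

Our last result asks what, besides closedness, is left of Lyapunov's theorem.

**Theorem 3 (Shape of the Achievable Region).** *Under Assumption 1, let $N\ge2$ and let every $\rho_i$ be spectral. Every achievable region has the form $\mathcal K-\mathbb R^N_+$ with $\mathcal K$ nonempty and compact. Every set of this form is an achievable region if and only if none of the spectra is strictly positive on $(0,1)$.*

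For two CVaR users at any levels below one, the best performance of the first, as a function of the performance guaranteed to the second, can therefore be any nonincreasing upper semicontinuous real function on a compact interval.

For example, take $\mathcal K=\{(1,0),(0,1)\}$, $g^o(\mathbf x)=\min\{x_1,x_2\}$, $\mathbf g=1$ and $\mathcal X=\mathbb R^2$. The span is closed by Theorem 1, the primal value is $0$, and the Lagrangian dual value is $1/2$. So closedness does not restore the zero-gap theorem of [Kalogerias, 2022]. This agrees with the counterexample of Kalogerias and Pougkakiotis [2026].

## 4 Proofs of the Main Results

Assumption 1 holds throughout. The positive statements follow by matching finitely many moments on each of countably many cells. For the negative statements, we build instances in which two risk values determine a nonatomic part of a loss distribution.

### 4.1 Preliminaries on Quantiles and Set-Valued Integrals

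Up to null sets, $(\mathcal H,\mathrm P)$ is isomorphic to $(0,1)$ with Lebesgue measure. We use this identification when constructing instances. It also lets us write $\rho_i(\mu)$ for any law $\mu$ with finite mean, and condition (4) gives
$$|\rho_i(\mu)-\rho_i(\mu')|\le\gamma\int_0^1|Q_\mu-Q_{\mu'}|.\tag{1}$$
Since $Q_\mu$ is nondecreasing, we also have
$$\int(z-t)_+\,d\mu(z)=\max_{u\in[0,1]}\big\{L_\mu(u)+(1-u)(m_\mu-t)\big\}.\tag{2}$$

Given a spectrum $\sigma$, extended to $[0,1]$ by its limits, define the Lipschitz function $\phi_\mu(z)=\int_0^z\sigma(F_\mu(y))\,dy$. For any other law $\mu'$ with finite mean,
$$\int\phi_\mu\,d(\mu'-\mu)-\big(\rho_\sigma(\mu')-\rho_\sigma(\mu)\big)=\int_0^1\!\int_{Q_\mu(u)}^{Q_{\mu'}(u)}\big(\sigma(F_\mu(y))-\sigma(u)\big)\,dy\,du\ \ge0.\tag{3}$$
Indeed, every inner integral is nonnegative, because $y<Q_\mu(u)$ if and only if $F_\mu(y)<u$.

Let $\Gamma(h)\triangleq-\mathbf f(\mathcal U(h),h)$. This multifunction is measurable, compact-valued and integrably bounded. By Filippov's theorem [Rockafellar and Wets, 1998, Theorem 14.16], its measurable selections are exactly the loss vectors of policies in $\Pi$.

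We accordingly describe a randomized policy by a stochastic kernel $\nu(\cdot|h)$ concentrated on $\Gamma(h)$. We write $\mu_i^\nu$ for the law of the $i$-th loss, and $\mathbf s(\nu)=(-\rho_i(\mu_i^\nu))_{i\le N}$.

**Theorem 4 ([Aumann, 1965, Theorem 3]).** *Let $E\subseteq\mathcal H$ be Borel, and let $\Psi:E\rightrightarrows\mathbb R^n$ be integrably bounded with Borel graph. For every measurable selection of $\operatorname{conv}\Psi$, there is a measurable selection of $\Psi$ with the same integral over $E$.*

Aumann's statement is for nonnegative multifunctions on an interval. The form above follows by adding the integrable bound and using the isomorphism.

### 4.2 Core of the Proof: Purification on Countably Many Cells

The first lemma is a variant of the countable-action purification theorems cited in Section 2. Its proof uses the extreme point method of Lindenstrauss [1966].

**Lemma 1 (Cellwise Purification).** *Let $\nu$ be a randomized policy. For each $i$, let $\mathscr P_i$ be a countable Borel partition of $\mathbb R$, and let $\phi_i:\mathbb R\to\mathbb R$ be Lipschitz. Then there is a policy in $\Pi$ whose loss laws $\mu_i'$ satisfy*
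$$\int_C\big(1,z,\phi_i(z)\big)\,d\mu_i'(z)=\int_C\big(1,z,\phi_i(z)\big)\,d\mu_i^\nu(z),\qquad C\in\mathscr P_i,\quad i\le N.$$

*Proof of Lemma 1.* Enumerate the cells of the product partition of $\mathbb R^N$ as $C_1,C_2,\dots$, and put $\boldsymbol\Phi(\mathbf z)=(1,\mathbf z,\phi_1(z_1),\dots,\phi_N(z_N))$. Let $\alpha_k(h)=\nu(C_k|h)$. Define
$$\mathbf b_k(h)=\alpha_k(h)^{-1}\int_{C_k}\boldsymbol\Phi\,d\nu(\cdot|h)$$
where $\alpha_k(h)>0$, and $\mathbf b_k(h)=\mathbf 0$ elsewhere. Each $\mathbf b_k$ is integrable by condition (3).

Consider the sequences $(w_k)$ in $\mathcal L_\infty(\mathrm P)$ such that
$$0\le w_k\le\mathbb 1_{\{\alpha_k>0\}},\qquad\sum_{k\le n}w_k\le1,\qquad\int w_k\mathbf b_k\,d\mathrm P=\int\alpha_k\mathbf b_k\,d\mathrm P$$
for all $k$ and $n$. They form a convex set which contains $(\alpha_k)$ and is compact in the product of the weak* topologies. By the Krein–Milman theorem this set has an extreme point $(w_k)$. The first coordinate of $\mathbf b_k$ gives $\int w_k\,d\mathrm P=\int\alpha_k\,d\mathrm P$, so $\sum_kw_k=1$ a.e.

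Suppose that some $w_k$ is not an indicator. Then there are $l\ne k$, $\delta>0$ and a set $E$ of positive measure on which $w_k,w_l\ge\delta$. By nonatomicity, the bounded functions supported in $E$ form an infinite-dimensional space. Hence one of them, $\xi\neq0$, satisfies $|\xi|\le\delta$ and $\int\xi\mathbf b_k\,d\mathrm P=\int\xi\mathbf b_l\,d\mathrm P=\mathbf 0$. Replacing $(w_k,w_l)$ by $(w_k\pm\xi,w_l\mp\xi)$ contradicts extremality. So $w_k=\mathbb 1_{E_k}$ for a partition $(E_k)$ of $\mathcal H$, with $\alpha_k>0$ a.e. on $E_k$.

For a.e. $h\in E_k$, the vector $\mathbf b_k(h)$ is the barycenter of a probability measure on $\boldsymbol\Phi(\Gamma(h)\cap C_k)$. It therefore lies in the convex hull of that set. Since $\mathbf z$ is a block of coordinates of $\boldsymbol\Phi(\mathbf z)$, this multifunction has Borel graph. Theorem 4 now gives a measurable $\mathbf Z(h)\in\Gamma(h)\cap C_k$ on $E_k$ with
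$$\int_{E_k}\boldsymbol\Phi(\mathbf Z)\,d\mathrm P=\int_{E_k}\mathbf b_k\,d\mathrm P=\int\!\!\int_{C_k}\boldsymbol\Phi\,d\nu(\cdot|h)\,d\mathrm P(h).$$
Pasting these pieces gives a selection of $\Gamma$. Summing over the product cells whose $i$-th factor is $C$ proves the claim. ∎

**Lemma 2 (Limiting Risks).** *The set $\operatorname{cl}\mathcal S$ is compact, and it consists of the vectors $\mathbf s(\nu)$ of all randomized policies.*

*Proof of Lemma 2.* Apply Lemma 1 with partitions into intervals of length $\varepsilon$. The quantile functions of $\mu_i'$ and $\mu_i^\nu$ then differ by at most $\varepsilon$ a.e. By (1), $\mathbf s(\nu)\in\operatorname{cl}\mathcal S$.

It remains to show that the vectors $\mathbf s(\nu)$ form a compact set. Given a sequence of randomized policies, the joint laws of state and loss are tight. A subsequence thus converges weakly to a law $\pi$ with first marginal $\mathrm P$.

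By Lusin's theorem, $\Gamma$ is Hausdorff continuous on closed sets of probability arbitrarily close to one. Its graph over each such set is closed, so the portmanteau theorem shows that $\pi$ is concentrated on the graph of $\Gamma$. Disintegrating $\pi$ gives a randomized policy. The losses are uniformly integrable, so their quantile functions converge in $\mathcal L_1$, and the risks converge by (1). ∎

Next we choose cells adapted to a given law.

**Lemma 3 (Adapted Cells).** *Let $\mu$ be a law with finite mean. Let $O\subseteq(0,1)$ be open and of full measure, with components $I_k$, and let $t_k$ be real numbers. There is a countable Borel partition of $\mathbb R$ with the following property. If $\mu'$ has the same mass and first moment as $\mu$ on every cell, then $(0,1)$ is covered, up to a null set, by disjoint open intervals $\Delta$, each of one of two types:*

(i) *$Q_\mu=Q_{\mu'}$ on $\Delta$;*

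(ii) *$\Delta\subseteq I_k$ for some $k$, $\int_\Delta(Q_\mu-Q_{\mu'})=0$, and $Q_\mu$ and $Q_{\mu'}$ are both at most $t_k$ or both at least $t_k$ on $\Delta$.*

*Consequently $m_{\mu'}=m_\mu$, and $L_{\mu'}=L_\mu$ outside the intervals of type (ii).*

*Proof of Lemma 3.* Let $a_k$ and $b_k$ be the infimum and supremum of $Q_\mu$ on $I_k$, and put $J_k=(a_k,b_k)$. By monotonicity, the $J_k$ are disjoint, contain none of the points $a_l,b_l$, and satisfy $Q_\mu^{-1}(J_k)\subseteq I_k$. Take as cells the nonempty sets among

- the intervals $J_k\cap(-\infty,t_k]$ and $J_k\cap(t_k,\infty)$;
- the singletons $\{a_k\}$ and $\{b_k\}$, when these points are finite;
- the remainder of $\mathbb R$.

Since $O$ has full measure, the remainder is null for $\mu$, and hence for $\mu'$.

Let $C$ be any other cell. The two laws give the same mass to $C$. They also give the same mass to the half-line on its left, which is a union of cells up to a part of the remainder. Therefore $Q_\mu^{-1}(C)$ and $Q_{\mu'}^{-1}(C)$ are intervals with the same interior $\Delta$.

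If $C$ is a singleton, $\Delta$ is of type (i). Otherwise it is of type (ii), the integral condition being the equality of first moments on $C$. The last assertion follows by summing the integrals of $Q_\mu-Q_{\mu'}$ over the intervals. ∎

### 4.3 Discrete Profiles Imply Closedness

Fix a law $\mu$ and a risk measure with discrete profile $\theta$. Let the $I_k$ be the interiors of the nondegenerate level intervals of $\theta$, and let $\theta_k$ be the value of $\theta$ on $I_k$. We claim that, for suitable $t_k$, every $\mu'$ as in Lemma 3 has the same risk as $\mu$.

In the spectral case any $t_k$ will do. The integral of $\theta\,(Q_\mu-Q_{\mu'})$ vanishes on every interval $\Delta$, because $\theta$ is constant on those of type (ii).

In the MAD-type case, let $d=\max_uL_\mu(u)/\psi(u)$ and take $t_k=m_\mu+d\,\theta_k$. The functions $L_\mu-d\psi$ and $L_{\mu'}-d\psi$ agree outside the intervals of type (ii), and in particular at their endpoints. On such an interval their derivatives are $t_k-Q_\mu$ and $t_k-Q_{\mu'}$ a.e., so both functions are monotone there. Hence they have the same maximum over $[0,1]$, which is zero. It follows that $\max_uL_{\mu'}(u)/\psi(u)=d$, and the claim holds.

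*Sufficiency in Theorem 1.* By Lemma 2, any point of $\operatorname{cl}\mathcal S$ equals $\mathbf s(\nu)$ for some $\nu$. Apply Lemma 1 with the partitions just constructed for the laws $\mu_i^\nu$. The resulting deterministic policy attains $\mathbf s(\nu)$.

*Sufficiency in Corollary 1.* Argue in the same way with $O=\{u\in(0,1):1-u\notin\Lambda\}$. The mean is preserved, and so is $\mathrm{CVaR}^\beta(\mu)=m_\mu+L_\mu(1-\beta)/\beta$ for every $\beta\in\Lambda\cap(0,1)$.

*Theorem 2, (c) implies (a).* Given $\nu$, treat the MAD-type users as above. For each spectral user, take the trivial partition and $\phi_i=\phi_{\mu_i^\nu}$. By (3), the policy from Lemma 1 does not increase that user's risk. Thus every point of $\operatorname{cl}\mathcal S$ is dominated by a point of $\mathcal S$, and
$$\mathcal A=\operatorname{cl}\mathcal S-\mathbb R^N_+ .\tag{4}$$
This set is closed because $\operatorname{cl}\mathcal S$ is compact.

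*Theorem 2, (a) implies (b).* The feasible values of $\mathbf x$ form the nonempty compact set $\mathcal X\cap\{\mathbf g\ge\mathbf 0\}\cap\mathcal A$, on which $g^o$ is continuous. ∎

### 4.4 Nondiscrete Profiles Produce Missing Risks

The second user's role will be to fix one probability. Any admissible risk measure can do this.

**Lemma 4 (Risk of an Event).** *Let $\rho$ satisfy condition (4), and put $r(\alpha)=\rho(\mathbb 1_E)$, where $\mathrm P(E)=\alpha$. Then $r$ is strictly increasing on $[0,1/\gamma)$.*

*Proof of Lemma 4.* Note that $\gamma\geq1$. Let $\alpha<\alpha'<1/\gamma$ and $c=(1-\alpha')/(1-\alpha)$.

If $c=k/n$, split $E^c$ into $n$ parts of equal probability. The $n$ cyclic unions of $k$ consecutive parts each have probability $1-\alpha'$, and their indicators average to $c\mathbb 1_{E^c}$. Since $\rho(-\mathbb 1_{E^c})=r(\alpha)-1$, convexity and homogeneity give
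$$c\,(r(\alpha)-1)\le r(\alpha')-1.$$
By (1), this extends to irrational $c$. As $r(\alpha)\le\gamma\alpha<1$ and $c<1$, we obtain $r(\alpha')>r(\alpha)$. ∎

Suppose that user 1 has a nondiscrete profile $\theta$, so that $|B_\theta|>0$. Choose $u_0\in B_\theta$ which is a density point of $B_\theta$ and a continuity point of $\theta$, with $\theta(u_0)\ne0$. For small $\varepsilon>0$ put
$$u_\pm=u_0\pm\varepsilon/2,\qquad I=(u_-,u_+),\qquad G=(u_-,u_++\varepsilon).$$
We require $\overline G\subset(0,1)$, $2\varepsilon<1/\gamma$ and $|B_\theta\cap I|>0$. The map $R(h)=u_-+(h-u_-)/2$ carries $G$ onto $I$.

The actions are $a\in\{0,1\}$. User 2 has loss $(1-a)\mathbb 1_G(h)$, and any further users have loss zero. The loss $Z(a,h)$ of user 1 is specified below. Let $\nu$ be the policy that tosses a fair coin in every state, and let $\mu=\mu_1^\nu$. By Lemma 2, $\mathbf s(\nu)\in\operatorname{cl}\mathcal S$.

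For a deterministic policy $p$, write $\alpha(p)=|\{h\in G:p(h)=1\}|$. The risk of user 2 is $r(2\varepsilon-\alpha(p))$, against $r(\varepsilon)$ under $\nu$. By Lemma 4:

> User 2 does at least as well as under $\nu$ if and only if $\alpha(p)\ge\varepsilon$, and exactly as well if and only if $\alpha(p)=\varepsilon$.

**Lemma 5 (Spectral Obstruction).** *If $\rho_1$ is spectral, there is a bounded $Z$ for which $\mathbf s(\nu)\notin\mathcal S$.*

*Proof of Lemma 5.* Here $\theta=\sigma$. Take $\varepsilon$ so small that $\sigma$ has constant sign and is bounded away from zero on $G$. Let $q$ be the increasing bi-Lipschitz function on $[0,1]$ with $q(0)=0$, with derivative $1/|\sigma|$ on $G$, and with derivative $1$ elsewhere. Set
$$V(a,h)=\begin{cases}R(h)+a\varepsilon,&h\in G,\\ h,&h\notin G,\end{cases}\qquad Z(a,h)=q(V(a,h)).$$
Under $\nu$ the variable $V$ is uniform on $(0,1)$. Hence $Q_\mu=q$ and $\phi_\mu(q(u))=\int_0^u\sigma q'$. For $h\in G$, the difference $\phi_\mu(Z(1,h))-\phi_\mu(Z(0,h))$ is therefore the constant $\varepsilon\operatorname{sign}\sigma(u_0)$.

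Suppose that a deterministic $p$ attains $\mathbf s(\nu)$, and let $\mu'$ be the law of its first loss. Then $\alpha(p)=\varepsilon$, so $\int\phi_\mu\,d(\mu'-\mu)=0$. Also $\rho_\sigma(\mu')=\rho_\sigma(\mu)$. Thus almost every inner integral in (3) vanishes.

For $u\in B_\sigma$, the integrand in (3) is strictly positive when $y>q(u)$ and strictly negative when $y<q(u)$. It follows that $Q_{\mu'}(u)=q(u)$ for a.e. $u\in B_\sigma$.

Under $p$, the variable $V$ has an absolutely continuous distribution function $F$, and $Q_{\mu'}=q\circ Q_V$. So $F(u)=u$ for a.e. $u\in B_\sigma$. An absolutely continuous function has derivative zero a.e. on its zero set, whence $F'=1$ a.e. on $B_\sigma$. But on $I$, the density $F'$ equals $2$ on $R(\{h\in G:p(h)=0\})$ and $0$ elsewhere. This contradicts $|B_\sigma\cap I|>0$. ∎

For a MAD-type user the missing point lies outside the achievable region as well. The difficulty is that the single probability supplied by user 2 must fix both the mean and a convex moment of the loss.

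**Lemma 6 (MAD-Type Obstruction).** *If $\rho_1=\rho^\psi$, there is a bounded $Z$ for which $\mathbf s(\nu)\notin\mathcal A$.*

*Proof of Lemma 6.* **The instance.** Put $t_\pm=\theta(u_\pm)$ and $w=t_+-t_-$. We have $w>0$ because $u_0\in B_\theta$. Take $\varepsilon$ so small that $w<\psi(1)$, and define
$$\ell_-=-\frac{\psi(u_-)}{u_-},\qquad\ell_+=\frac{\psi(u_+)}{1-u_+}.$$
Concavity gives $\psi(0)\le\psi(u_-)+u_-t_-$ and $\psi(1)\le\psi(u_+)-(1-u_+)t_+$. Therefore
$$\ell_-<t_-,\qquad \ell_+-w>\frac{\psi(u_+)-\psi(1)}{1-u_+}\ge t_+.\tag{5}$$
Let $\kappa=1+\max\psi$ and
$$\phi(z)=\kappa z+\frac1w\int_{t_-}^{t_+}(z-t)_+\,dt .$$
This function is strictly increasing and $(1+\kappa)$-Lipschitz, and it is affine with slope $1+\kappa$ on $[t_+,\infty)$.

For both actions, set $Z=\ell_-$ to the left of $G$ and $Z=\ell_+$ to the right of $G$. For $h\in G$, set
$$Z(0,h)=\theta(R(h)),\qquad Z(1,h)=\ell_++\frac{\phi(Z(0,h))-\bar\phi}{1+\kappa},$$
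where $\bar\phi$ is the average of $\phi(Z(0,\cdot))$ over $G$. Then $Z(0,h)\in[t_-,t_+]$ and $|Z(1,h)-\ell_+|\le w$, so $Z(1,h)>t_+$ by (5). Consequently
$$\phi(Z(1,h))-\phi(Z(0,h))=\phi(\ell_+)-\bar\phi\triangleq c>0,\qquad h\in G.\tag{6}$$

**The risk of the coin.** The quantile function $Q_\mu$ equals $\ell_-$ on $(0,u_-)$ and equals $\theta$ a.e. on $I$. On $(u_+,1)$ it is at least $\ell_+-w$ and has average $\ell_+$. Since $\int_I\theta=\psi(u_-)-\psi(u_+)$, we get $m_\mu=0$ and $L_\mu=\psi$ on $\overline I$.

On $[0,u_-]$ we have $L_\mu(u)=u\psi(u_-)/u_-\le\psi(u)$. On $[u_+,1]$ we have
$$L_\mu(u)\le\psi(u_+)-(\ell_+-w)(u-u_+).$$
By (5), the right side is at most the chord of $\psi$ over that interval, and hence at most $\psi(u)$. Thus $\rho^\psi(\mu)=1$.

Define
$$J(m,t)=\max_{u\in[0,1]}\big\{(1-m)\psi(u)+(1-u)(m-t)\big\}.$$
For $t\in[t_-,t_+]$, the maximum defining $J(0,t)$ is attained in $\overline I$, where $L_\mu=\psi$. By (2),
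$$\int(z-t)_+\,d\mu(z)=J(0,t),\qquad t\in[t_-,t_+].\tag{7}$$

**The mean is forced.** Suppose that a deterministic $p$ does at least as well as $\nu$ for both users. Let $Y$ be its first loss and $m=\mathbb E\{Y\}$. Then $\alpha(p)\ge\varepsilon$, and $\rho^\psi(Y)\le1$ means that $L_Y\le(1-m)\psi$. By (2),
$$\mathbb E\{(Y-t)_+\}\le J(m,t),\qquad t\in\mathbb R.\tag{8}$$
The loss falls below $t_-$ only to the left of $G$, whatever the policy. Hence
$$\mathbb E\{(t_--Y)_+\}=\psi(u_-)+u_-t_-=\max_u\{\psi(u)+ut_-\}.$$
On the other hand, $(t-Y)_+=(Y-t)_+-Y+t$, so (8) gives
$$\mathbb E\{(t_--Y)_+\}\le\max_u\big\{\psi(u)+ut_--m(\psi(u)+u)\big\}.$$
Since $\psi>0$, these two relations force $m\le0$.

For $m\le0$ we have $J(m,t)\le J(0,t)+|m|\max\psi$. Average (8) over $[t_-,t_+]$, add $\kappa m$, and use (7) to obtain
$$\mathbb E\{\phi(Y)\}\le\int\phi\,d\mu+|m|(\max\psi-\kappa)=\int\phi\,d\mu-|m| .$$
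But (6) gives
$$\mathbb E\{\phi(Y)\}=\int\phi\,d\mu+c\,(\alpha(p)-\varepsilon)\ge\int\phi\,d\mu .$$
Therefore $m=0$, and equality holds in (8) for almost every $t\in[t_-,t_+]$. By continuity it holds for every such $t$.

**The law is forced.** Comparing with (7) and taking second distributional derivatives in $t$, we see that the law of $Y$ coincides with $\mu$ on $(t_-,t_+)$.

Losses in this interval arise only from action $0$ on $G$. Put $C_0=R(\{h\in G:p(h)=0\})$. For a Borel set $C\subseteq B_\theta\cap I$, the set $\theta(C)$ is Borel, lies in $(t_-,t_+)$, and has preimage $C$ under $\theta$. Hence
$$2|C\cap C_0|=\mathrm P(Y\in\theta(C))=\mu(\theta(C))=|C|.$$
Taking $C=B_\theta\cap I\cap C_0$ and then $C=(B_\theta\cap I)\setminus C_0$ shows that both sets are null. This contradicts $|B_\theta\cap I|>0$. ∎

Since $\mathcal S\subseteq\mathcal A$, Lemmas 5 and 6 prove necessity in Theorem 1.

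For Corollary 1, suppose that $|\Lambda|>0$ and put $\Lambda'=\{u\in(0,1):1-u\in\Lambda\}$. Take $\sigma(u)$ proportional to $|\Lambda'\cap(0,u)|$. Then $\rho_\sigma(Z)$ is proportional to $\int_{\Lambda'}(1-u)\,\mathrm{CVaR}^{1-u}(Z)\,du$, and $B_\sigma$ contains every density point of $\Lambda'$. Lemma 5 applies, with the other users risk-neutral.

For Theorem 2, suppose that (c) fails, and take the instance of Lemma 6. Let $\mathcal X$ be a cube containing $\operatorname{cl}\mathcal S$ in its interior, let $\mathbf g=1$, and let $g^o(\mathbf x)=\min_i(x_i-s_i(\nu))$. The problem is strictly feasible. Every feasible value is negative because $\mathbf s(\nu)\notin\mathcal A$, while the supremum is zero because $\mathbf s(\nu)\in\operatorname{cl}\mathcal S$. So (b) fails. This completes the proofs of Theorems 1 and 2 and of Corollary 1. ∎

### 4.5 Which Regions Are Achievable

The first assertion of Theorem 3 is (4).

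Suppose that no spectrum is strictly positive, and put $W_i(v)=\int_0^{1-v}\sigma_i$. For a bounded service $Y\ge0$, Fubini's theorem gives
$$-\rho_i(-Y)=\int_0^\infty W_i(F_Y(y))\,dy.\tag{9}$$
The function $W_i$ is convex, with $W_i(0)=1$ and $W_i(1)=0$, and it is nonpositive somewhere in $(0,1)$. Let $\beta_i\in(0,1)$ be its first zero. Then $W_i$ is positive and decreasing on $[0,\beta_i)$, and nonpositive on $[\beta_i,1]$.

Let $\mathcal K$ be nonempty and compact. Adding constants to the services translates the span, so we may assume that $\mathcal K\subset(0,\infty)^N$. Choose $\varepsilon>0$ with $\varepsilon<\min_i\beta_i$ and $N\varepsilon<1-\max_i\beta_i$. Take $\mathcal U(h)=\mathcal K$ and
$$f_i(\mathbf a,h)=c_i\,a_i\,\mathbb 1_{\{h>\beta_i-\varepsilon\}},\qquad c_i=1/W_i(\beta_i-\varepsilon).$$
By (9), the constant policy $\mathbf a$ attains the vector $\mathbf a$. Hence $\mathcal K\subseteq\mathcal S$.

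Conversely, let a policy $\mathbf p$ attain $\mathbf s$, with services $Y_i$. The integrand in (9) is at most $1/c_i$ for all $y\ge0$, and it is nonpositive for $y\ge Q_{Y_i}(\beta_i)$. Thus $c_is_i\le Q_{Y_i}(\beta_i)$.

The event $\{Y_i<Q_{Y_i}(\beta_i)\}$ has probability at most $\beta_i$. It contains $(0,\beta_i-\varepsilon]$, because $Q_{Y_i}(\beta_i)>0$. It also contains the set $\{h>\beta_i-\varepsilon:p_i(h)<s_i\}$, which therefore has measure at most $\varepsilon$. These $N$ sets cannot cover $(\max_i\beta_i,1)$, even up to a null set. So $\mathbf s\le\mathbf p(h)\in\mathcal K$ for some $h$, and $\mathcal A=\mathcal K-\mathbb R^N_+$.

Finally, suppose that some spectrum, say $\sigma_1$, is strictly positive. We show that $\{\mathbf e_1,\mathbf e_2\}-\mathbb R^N_+$ is not an achievable region, where $\mathbf e_1$ and $\mathbf e_2$ are the first two coordinate vectors. If it were, its maximal points $\mathbf e_2$ and $\mathbf e_1$ would be attained by policies $\mathbf p$ and $\mathbf p'$, respectively.

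Since $\rho_1$ is monotone, $\mathbf p'$ serves user 1 strictly better than $\mathbf p$ on some set of positive probability. Switch from $\mathbf p$ to $\mathbf p'$ on a subset of small positive probability. The quantile function of the first service does not decrease anywhere, and its integral increases. As $\sigma_1>0$, the first coordinate of the attained vector becomes positive. The second coordinate remains positive by (1), provided the subset is small enough. The resulting point is not in $\{\mathbf e_1,\mathbf e_2\}-\mathbb R^N_+$, a contradiction. ∎
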